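# A sharp speed limit for synchronization in networks of neural masses with shared synaptic kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cooray, Rosch and Friston reduced a network of neural masses to the Kuramoto model, with a phase interaction of first order in the current-to-current coupling $\mu$. We determine how fast this network can synchronize. We treat noise-free columns of one population each, with a common natural frequency and common kernels. The columns oscillate near the same limit cycle, and their connectivity is diagonally dominant after weighting. Let $\varepsilon$ be the potential-to-current coupling, and let $\eta=\mu+|\varepsilon|/\mu$ be small. If all columns have the same total gain and the amplitudes have settled, a phase spread $\delta\le1$ takes time at least $c/[\mu\eta(\delta+\eta)]$ to halve. The constant $c$ is independent of network size. Two columns attain this bound when $\varepsilon=0$, and when $\varepsilon>0$ with a sigmoid potential kernel. For $\varepsilon=0$, the case used in the Kuramoto reduction, synchrony therefore attracts at a rate of order $\mu^3$ at best, and we compute the coefficient. In that case we also construct reciprocal pairs that never lock, a pair with five stable lags, and an arbitrarily weakly connected chain of four columns with positive topological entropy.

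**Author Summary**

The Kuramoto model describes brain regions as clocks that pull each other into step. We examine a model of cortical columns that has been proposed as its biophysical basis. When the same synaptic response both sustains a rhythm and transmits it, the leading part of the pull cancels. The next part does not distinguish leading from lagging, so it cannot correct a small lag efficiently either. For weak synapses without noise, we find the best possible speed of synchronization and show which behaviours replace those of the Kuramoto model.

## Introduction

Neural mass models describe a cortical column by a few populations coupled through synaptic kernels. Cooray, Rosch and Friston showed that current-to-current kernels can give a column several stable amplitudes [1]. They then averaged the equations of connected columns and obtained coupled amplitude and phase dynamics [2]. Keeping only the current-to-current kernel, and replacing amplitudes by mean values, they arrived at the Kuramoto model. They proposed that phase lags gate a *dynamic connectivity*, which may change turbulently during a seizure.

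The sine coupling in this reduction is multiplied by the same function whose zero defines the limit cycle. This zero is used in Appendix S1 of [2], where amplitude fluctuations supply a residual drive. The first-order calculation therefore leaves open whether the deterministic network synchronizes, and how quickly.

Phase reduction beyond first order is well developed [3,4], and is known to be needed when the first-order coupling vanishes [5]. Those methods expand in the connection strength around fixed hyperbolic cycles. Here one parameter controls both the attraction of the cycles and their interaction, and extrinsic gains may be comparable to intrinsic ones. Phase models with even coupling functions are known to be time-reversible [6] and, on chains, Hamiltonian [7]. Chaos has been found in reversible phase models [8,9] and in networks of four phase oscillators [10]. Those studies start from a prescribed phase model.

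In this work we derive the phase equation from the neural mass equations, with errors bounded uniformly in network size. It gives a lower bound on synchronization time, which we show to be sharp. All theorems concern the original, unaveraged equations.

# Methods

## M1. The model and its first-order reduction

As in section R1 of [2], each column has one active population. Time is measured in units of the common inverse frequency. For $j=1,\dots,N$,

$$\dot q_j=p_j,\qquad \dot p_j=-q_j+\sum_l H_{jl}\,[\varepsilon S(q_l)+\mu P(p_l)].\tag{M1.1}$$

The diagonal of $H$ holds the intrinsic gains, and its other entries are the extrinsic gains. The kernels $S,P$ are odd and real analytic, and $\mu>0$. With $\langle\cdot\rangle$ denoting the mean over $0\le t\le2\pi$, put

$$f(R)=\langle P(R\cos t)\cos t\rangle,\qquad s(R)=\langle S(R\sin t)\sin t\rangle .$$

We assume that a column has a stable amplitude, scaled to 1:

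$$f(1)=0,\qquad \alpha:=f'(1)<0.$$

Write $s_0=s(1)$ and $s_1=s'(1)$. For phases $\theta$, define

$$H^c_{jl}=H_{jl}\cos(\theta_l-\theta_j),\qquad H^s_{jl}=H_{jl}\sin(\theta_l-\theta_j).$$

The matrix $H^c$ is the dynamic connectivity. For $\varepsilon=0$, equations R1.2 and R1.3 of [2] read

$$\dot R=\mu H^cf(R),\qquad R_j(\dot\theta_j-1)=\mu\,(H^sf(R))_j .$$

Functions and products of vectors are taken componentwise, and $\mathbf 1$ is the vector of ones. Both right-hand sides vanish at $R=\mathbf 1$, whatever the phases.

What a column transmits on its cycle is thus a sum of higher harmonics,

$$P(\cos t)=\sum_{k=3,5,\dots}c_k\cos kt .$$

We will need

$$a(t)=P'(\cos t),\qquad U(t)=\sum_k\frac{kc_k}{k^2-1}\sin kt,\qquad \Gamma(x)=\frac12\sum_k\frac{k^2c_k^2}{k^2-1}\cos kx .$$

Note that $a(t)\sin t=\sum_k kc_k\sin kt$. Since $\alpha\ne0$, some $c_k$ is nonzero. Hence $\Gamma_0:=\Gamma(0)>0$ and $|\Gamma|\le\Gamma_0$. The number $\mu^2\Gamma_0$ is Groszkowski's classical frequency shift due to harmonics [11].

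## M2. Admissible connectivity

We call $H$ *$K$-admissible* if there are weights $1\le v_j\le K$ such that, for every $j$,

$$\sum_l|H_{jl}|\le K,\qquad H_{jj}v_j-\sum_{l\ne j}|H_{jl}|v_l\ge v_j/K .$$

This includes the weakly connected networks of [2]. For suitable $K$, it also includes each finite cascade with positive intrinsic gains, however strong its connections.

We use the norm $|x|=\max_j|x_j|/v_j$. The *spread* of a real lift of the phases is $\Delta=\max_j\theta_j-\min_j\theta_j$. Throughout, $H$ is $K$-admissible and

$$\eta=\mu+|\varepsilon|/\mu\le\eta_0 .$$

The positive constants $\eta_0,c,C$, and those in $O(\cdot)$, depend only on $S,P,K$ unless stated otherwise. In particular, they do not depend on $N$.

# Results

We first give the phase equation (R1) and deduce the lower bound (R2). We then compute the exponents of the synchronous state and prove sharpness (R3). Sections R4 and R5 contain examples with two and four columns.

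## R1. Phase dynamics

Define

$$\Phi_j=\varepsilon s_0+\mu^2\sum_lH_{jl}\,\Gamma(\theta_l-\theta_j),\qquad F=-\big[H^c+H^s(H^c)^{-1}H^s\big]\Phi .\tag{R1.1}$$

**Theorem 1.** *There are coordinates $(r,\theta)$, with $p_j+iq_j=(1+r_j)e^{i\theta_j}+O(\mu)$, in which (M1.1) has an invariant torus $r=r_*(\theta)=O(\eta)$ with the following properties.*

1. *On the torus,*
$$\dot\theta=\mathbf 1+F(\theta)+E(\theta),\tag{R1.2}$$
*where $E$, $DE$ and the Lipschitz constant of $DE$ are $O(\mu\eta^2)$.*
2. *Let $d=|r-r_*(\theta)|$. If $d(0)\le c$, then $d(t)\le d(0)e^{-c\mu t}$, and (R1.2) holds with an additional error $O(\mu(\Delta+\eta)d)$.*
3. *If the rows of $H$ have equal sums, the circle $\Delta=0$ in the torus is a periodic orbit.*

See Appendix S1 for the proof. The field $F$ and its derivatives are $O(\mu\eta)$. Moreover, $F$ is **even** in the phases, because $H^c$ and $\Phi$ are even and the odd matrix $H^s$ occurs twice. The Kuramoto interaction is odd.

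## R2. A lower bound on synchronization time

**Theorem 2.**

1. *Along any solution on the torus, every solution $\xi$ of the linearized phase equation satisfies*
$$|\dot\xi|\le C\mu\eta(\Delta+\eta)\,|\xi| .$$
2. *Suppose the rows of $H$ have equal sums. If $\Delta(0)=\delta\in(0,1]$ and $d(0)\le c\delta/(\delta+\eta)$, then*
$$\Delta(t)>\frac\delta2\qquad\text{for}\qquad 0\le t\le\frac{c}{\mu\eta(\delta+\eta)} .\tag{R2.1}$$

*Proof.* The field $F$ is even and depends only on phase differences, so $DF=0$ wherever $\Delta=0$. Since $D^2F=O(\mu\eta)$, it follows that $|DF|\le C\mu\eta\Delta$. Adding the bound on $DE$ proves part 1.

For part 2, compare $\theta$ with $\theta_1\mathbf 1$. At the latter point all components of $F+E$ agree, by Theorem 1(3). While $\Delta\le2\delta$, the derivative bound and Theorem 1(2) therefore give

$$|\dot\theta_j-\dot\theta_l|\le C\mu\eta(\delta+\eta)\delta+C\mu(\delta+\eta)\,d(0)e^{-c\mu t}.$$

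Integrating,

$$|\Delta(t)-\delta|\le C\mu\eta(\delta+\eta)\delta\,t+C(\delta+\eta)\,d(0).$$

If the constant $c$ in the statement is small enough, this is less than $\delta/2$ throughout the stated interval. ∎

For $\varepsilon=0$ the halving time is at least $c/(\mu^2\delta+\mu^3)$. A Kuramoto coupling of order $\mu$ would give a time of order $1/\mu$ for every small $\delta$.

## R3. The rate of synchronization, and sharpness

An admissible matrix has eigenvalues with $\operatorname{Re}\lambda\ge1/K$ and $|\lambda|\le K$, by Gershgorin's theorem. A common row sum is therefore positive and can be absorbed into $\mu$ and $\varepsilon$. Define

$$A=\langle aU'\cos t\rangle^2-\alpha\langle aU'^2\rangle,\qquad \Phi_0=\varepsilon s_0+\mu^2\Gamma_0 .$$

**Theorem 3.** *Suppose $H\mathbf 1=\mathbf 1$. Each eigenvalue $\lambda$ of $H$ contributes two Floquet exponents to the synchronous orbit. One is $\mu(\alpha\lambda+O(\eta))$, and the other is*

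$$\Lambda=\frac{\lambda-1}{\alpha\lambda}\Big[\mu^3(\lambda+1)(A\lambda^2-\Gamma_0^2)+\frac{\varepsilon^2}{\mu}s_0(\lambda s_1-s_0)+O(\mu|\varepsilon|+\mu\eta^3)\Big].\tag{R3.1}$$

*For $|\lambda|\le1$ their product is*

$$\Phi_0^2+O\big((|\lambda|+\eta)\mu^2\eta^2\big),\tag{R3.2}$$

*with a constant that depends only on the kernels.*

See Appendix S2 for the proof. We use this to show that (R2.1) has the right dependence on $\mu$, $\varepsilon$ and $\delta$ simultaneously.

**Theorem 4.** *For any kernels as in M1, there are a two-column network with unit row sums and constants $C,\eta_0$ with the following property. Suppose $\eta\le\eta_0$, and either $\varepsilon=0$ or $\varepsilon s_0>0$. For every $\delta\in(0,1]$, some solution on the torus has spread $\delta$ initially and spread $\delta/2$ within time $C/[\mu\eta(\delta+\eta)]$.*

An increasing sigmoid $S$ has $s_0>0$, so the theorem then covers $\varepsilon\ge0$.

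*Proof.* The hypothesis gives $\Phi_0\ge c\mu\eta$, with $c$ depending only on the kernels. Take

$$H=\begin{pmatrix}1&0\\1-\lambda&\lambda\end{pmatrix},$$

with $\lambda>0$ small and fixed. By (R3.2), the product of the two exponents belonging to $\lambda$ is at least $c\mu^2\eta^2$ for small $\eta$. Since $\alpha<0$, we obtain $\Lambda\le-c\mu\eta^2$.

Let $\phi=\theta_2-\theta_1$. Here $H^s(H^c)^{-1}H^s=0$, so for $|\phi|\le2$,

$$F_2-F_1=(1-\lambda)\big[\Phi_0(1-\cos\phi)+\lambda\mu^2(\Gamma_0-\Gamma(\phi))\big]\ge c\mu\eta\,\phi^2 .$$

By Theorem 1, $E_2-E_1=m(\theta_1)\phi+O(\mu\eta^2\phi^2)$ with $m=O(\mu\eta^2)$. The two exponents tangent to the torus are $O(\mu\eta^2)$, so they must be $0$ and $\Lambda$. Thus the time average of $m$ on the synchronous orbit is $\Lambda$. Since $\dot\theta_1=1+O(\mu\eta)$, every solution on the torus satisfies

$$\int_0^tm(\theta_1)\,dt'=\Lambda t+O\big(\mu\eta^2(1+\mu\eta t)\big).$$

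Start at $\phi=-\delta$. The lag cannot cross zero, and for $-2\le\phi<0$,

$$\frac{d}{dt}\log|\phi|\le-c\mu\eta|\phi|+m(\theta_1).$$

As long as $\delta/2\le|\phi|\le2$, it follows that

$$\log(|\phi|/\delta)\le-c\mu\eta(\delta+\eta)\,t+C\mu\eta^2 .$$

This prevents $|\phi|$ from reaching 2, and forces it to reach $\delta/2$ within the stated time. ∎

The sign of the interaction depends on the shape of the kernel. Let $T_k$ be the Chebyshev polynomials, and take

$$P=\tfrac{b_3}{3}T_3+\tfrac{b_5}{5}T_5,\qquad b_5<-|b_3| .$$

Then $P'(0)=b_5-b_3<0$ and $\alpha=b_3+b_5<0$. The column is bistable, with a resting state and a limit cycle, as in [2]. Substituting $a=(b_3+b_5)(1+2\cos2t)+2b_5\cos4t$ gives

$$48\,\Gamma_0=3b_3^2+b_5^2,\qquad 48^2A=(9b_3^2+18b_3b_5+5b_5^2)^2-2(b_3+b_5)^2(9b_3+5b_5)^2 .$$

Consider a reciprocal pair with extrinsic gain $h$, intrinsic gain $1-h$ and $\varepsilon=0$, so that $\lambda=1-2h$. Then

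$$\lim_{\mu\to0}\frac{\Lambda}{\mu^3}=\begin{cases}-\frac{13}{288}h+O(h^2),&(b_3,b_5)=(0,-1),\\[2pt] +\frac{15}{32}h+O(h^2),&(b_3,b_5)=(2,-3).\end{cases}$$

Both kernels have $\alpha=-1$. The same weak connection stabilizes synchrony for one and destabilizes it for the other.

## R4. Interaction between two columns

For two columns, the Kuramoto reduction makes $\dot\phi$ a multiple of $\sin\phi$. It always has the stationary lags $0$ and $\pi$, and it has at most one attracting lag. Neither property holds for (M1.1). Put

$$G(x)=\Gamma_0\cos x+\Gamma(x).$$

**Theorem 5.** *Let $\varepsilon=0$, and let $\mu$ be sufficiently small for the given network.*

1. *Let $H=\begin{pmatrix}g_1&h\\h&g_2\end{pmatrix}$ with $g_1,g_2>0$, $g_1\ne g_2$ and $h^2<g_1g_2$. The lag of every solution on the torus is monotone and unbounded.*
2. *Let $H=\begin{pmatrix}1&0\\h&1\end{pmatrix}$ with $h\ne0$, and let $P=-T_5/5$. The torus carries exactly five stable limit cycles. Their lags stay away from $0$ and $\pi$ as $\mu\to0$.*

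*Proof.* In part 1, weights proportional to $g_j^{-1/2}$ show that $H$ is admissible. The matrix in brackets in (R1.1) equals $(\det H/\det H^c)H^c$. Hence

$$F_2-F_1=\mu^2\frac{\det H}{\det H^c}\,(g_1-g_2)\big[(g_1+g_2-h\cos\phi)\Gamma_0+h\Gamma(\phi)\big].$$

The last factor is at least $(g_1+g_2-2|h|)\Gamma_0>0$. The error $O(\mu^3)$ therefore cannot make $\dot\phi$ vanish.

In part 2, $F_2-F_1=-\mu^2hG(\phi)$. The return map to $\theta_1=0$ is $\phi\mapsto\phi-2\pi\mu^2hG(\phi)+O(\mu^3)$ in $C^1$. For this kernel,

$$G(\phi)=\Gamma_0(\cos\phi+\cos5\phi)=2\Gamma_0\cos2\phi\,\cos3\phi .$$

This has ten simple zeros, none at $0$ or $\pi$. The return map has one fixed point near each and no others, and they are alternately attracting and repelling. The torus itself attracts, by Theorem 1(2). ∎

In the second example, the single state $\{R_s,R_s\}$ of [2] is five distinct rhythms.

## R5. Chaotic dynamic connectivity

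With identical frequencies and symmetric couplings, the Kuramoto model is a gradient flow in a rotating frame, so it cannot sustain chaos. The neural mass network can.

**Theorem 6.** *Let $\varepsilon=0$. For every $P$ as in M1, there are symmetric tridiagonal $4\times4$ matrices $H$, arbitrarily close to the identity, such that for all sufficiently small $\mu$ the flow on the torus has topological entropy at least $c\mu^2$. Here $c$ and the range of $\mu$ depend on $P$ and $H$.*

Appendix S3 constructs a horseshoe in the phase lags. The order $\mu^2$ is optimal. Indeed, for $\varepsilon=0$ the field (R1.2) has Lipschitz constant $O(\mu^2)$, so its entropy is at most $CN\mu^2$.

## Discussion

Two cancellations limit synchronization in this model. A column on its limit cycle transmits no first harmonic through $P$, which removes the interaction of order $\mu$. The next interaction is even in the lags, so it has no linear restoring force at synchrony. What remains is a rate of order at most $\mu^3+\varepsilon^2/\mu$, and this order is attained. A synchronization rate of order $\mu$ thus requires a potential-to-current coupling that is not small relative to $\mu$.

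The results support two other ideas in [2]. The seizure propagation model there treats lags as constants. Among settled, oscillating columns, Theorem 1 shows that lags move by only $O(\eta)$ during an amplitude relaxation time $1/\mu$. Over longer times, Theorem 6 gives a rigorous instance of irregular dynamic connectivity. It establishes a chaotic invariant set, and we do not claim that this set attracts.

We have not treated noise, delays or unequal natural frequencies. The first cancellation also requires intrinsic and extrinsic connections to share the kernel $P$. An additional leak current, for example, would generally restore a first-order interaction. The ratio of phase recovery time to amplitude recovery time may therefore help to distinguish these model classes in data.

# S. Appendix

## S1. Proof of Theorem 1

We use averaging and the integral manifold method [12,13], tracking the dependence on $N$. In this section, $O(\cdot)$ for a smooth map also bounds its derivatives up to any fixed order, in the operator norms induced by $|\cdot|$.

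Admissibility, applied at a component where the maximum norm is attained, gives $|(H^c)^{-1}|\le K$. It also shows that along any path $\theta(t)$ the propagator $\Psi$ of $\dot y=\mu\alpha H^cy$ satisfies

$$|\Psi(t',t)|\le e^{-\gamma\mu(t'-t)},\qquad t'\ge t,\qquad\gamma=|\alpha|/K .\tag{S1.1}$$

The maps below are built from componentwise smooth functions, rotations, $H$ and $(H^c)^{-1}$. Their bounds are consequently independent of $N$.

**Averaging.** With $z=p+iq$, the model is

$$\dot z=iz+\mu\mathcal P(z)+\varepsilon\mathcal S(z),\qquad \mathcal P=HP(\operatorname{Re}z),\quad\mathcal S=HS(\operatorname{Im}z).$$

For a map $g$, define

$$\bar g(w)=\langle e^{-it}g(e^{it}w)\rangle,\qquad \mathcal Ig(w)=\langle(t-\pi)e^{-it}g(e^{it}w)\rangle .$$

Integration by parts shows that $u=\mathcal Ig$ solves $Du[iw]-iu=g-\bar g$. Put $u=\mathcal I\mathcal P$ and $\mathcal Q=D\mathcal P[u]-Du[\bar{\mathcal P}]$. On $\max_j|w_j|\le2$, the substitution

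$$z=w+\mu u+\mu^2\mathcal I\mathcal Q+\varepsilon\mathcal I\mathcal S$$

is a near-identity diffeomorphism. Comparing powers gives

$$\dot w=iw+\mu\bar{\mathcal P}+\mu^2\bar{\mathcal Q}+\varepsilon\bar{\mathcal S}+O(\mu^3+\mu|\varepsilon|).\tag{S1.2}$$

The remainder is $O(\mu\eta^2)$. At $w=Re^{i\theta}$,

$$\bar{\mathcal P}=H(f(R)e^{i\theta}),\qquad\bar{\mathcal S}=-iH(s(R)e^{i\theta}).$$

On $R=\mathbf 1$ we have $\bar{\mathcal P}=0$, and $\mathcal I$ divides the harmonic $e^{ik\theta_l}$, $k\ne1$, by $i(k-1)$. Hence $\operatorname{Re}u=HU(\theta)$ there. It follows that $\bar{\mathcal Q}=H(\zeta e^{i\theta})$ on $R=\mathbf 1$, where

$$\zeta_j=\sum_lH_{jl}\langle e^{-it}a(t)U(t+\theta_l-\theta_j)\rangle .$$

The Fourier series of $a\sin t$ gives $\operatorname{Im}\zeta_j=-\sum_lH_{jl}\Gamma(\theta_l-\theta_j)$.

**Separating amplitude and phase.** Write $w=(1+r)e^{i\theta}$. For $r=O(\eta)$, equation (S1.2) becomes

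$$\dot r+i(1+r)(\dot\theta-\mathbf 1)=(H^c+iH^s)(\mu\alpha r+\mu^2\operatorname{Re}\zeta-i\Phi)+\mu\eta^2\mathcal R(\theta,r/\eta),$$

with $\mathcal R=O(1)$. The real part of the leading term vanishes at

$$r_0(\theta)=-(\mu\alpha)^{-1}\big[\mu^2\operatorname{Re}\zeta+(H^c)^{-1}H^s\Phi\big]=O(\eta),$$

and its imaginary part there is $F$. Since $r_0$ depends only on lags, its time derivative is $Dr_0[\dot\theta-\mathbf 1]=O(\mu\eta^2)$. Setting $r=r_0+\eta^2y$, we obtain for $|\eta y|\le1$

$$\dot y=\mu\big[\alpha H^cy+X(\theta,\eta y)\big],\qquad \dot\theta=\mathbf 1+F+\mu\eta^2\big[\alpha H^sy+Z(\theta,\eta y)\big],\tag{S1.3}$$

with $X,Z=O(1)$.

**The invariant torus.** Let $Y(\theta)$ be periodic, with $C^2$ norm at most $L$, where $\eta L\le1$. Let $\theta(t)$ solve the second equation of (S1.3) with $y=Y(\theta)$ and initial value $\theta^0$. Define

$$\mathcal TY(\theta^0)=\mu\int_{-\infty}^0\Psi(0,t)\,X\big(\theta(t),\eta Y(\theta(t))\big)\,dt .$$

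The following constants are independent of $L$, because $Y$ enters only through $\eta Y$.

The phase field has first and second derivatives bounded by $C\mu\eta$. The first two derivatives of $\theta(t)$ with respect to $\theta^0$ are therefore at most $Ce^{C\mu\eta|t|}$. By (S1.1) and variation of constants, those of $\Psi(0,t)$ are at most

$$C(1+\mu|t|)^2e^{-(\gamma-C\eta)\mu|t|}.$$

Thus $\|\mathcal TY\|_{C^2}\le C$ for small $\eta$, and we choose $L$ to be this constant.

The phase paths belonging to $Y$ and $\tilde Y$ differ by at most $C\mu\eta^2|t|e^{C\mu\eta|t|}\|Y-\tilde Y\|_\infty$. The same estimates then give

$$\|\mathcal TY-\mathcal T\tilde Y\|_\infty\le C\eta\|Y-\tilde Y\|_\infty .$$

The iterates of $Y=0$ converge uniformly and are bounded in $C^2$. Their limit $Y$ is therefore $C^1$, with a derivative whose size and Lipschitz constant are at most $L$. The identity $Y=\mathcal TY$ says that its graph is invariant. With $r_*=r_0+\eta^2Y$, equation (S1.3) proves part 1.

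**Attraction.** For $|r|\le c$, equation (S1.2) gives

$$\dot r=\mu H^cf(1+r)+O(\mu\eta),\qquad\dot\theta=\mathbf 1+\mu(1+r)^{-1}H^sf(1+r)+O(\mu\eta).$$

Since $Dr_*=O(\eta)$, the difference $x=r-r_*(\theta)$ obeys $\dot x=\mu[\alpha H^c+M]x$, with a matrix $M$ of norm at most $C(|x|+\eta)$. Equation (S1.1) gives the claimed decay. Also $|H^s|\le C\Delta$, so the $r$-derivative of the phase field is at most $C\mu(\Delta+\eta)$. This proves part 2.

**Equal row sums.** In this case $\mathcal P$, $\mathcal S$ and the changes of variables preserve the subspace of equal components. Every iterate $\mathcal T^n0$ then takes values in $\mathbb R\mathbf 1$ on $\Delta=0$. So does the limit, which proves part 3. ∎

## S2. Proof of Theorem 3

Put $\beta=\varepsilon/\mu$. For a single column with unit gain, the return map of the half-line $q=0$, $p>0$ is $p\mapsto p+2\pi\mu[f(p)+O(\mu)]$. By the implicit function theorem, the limit cycle and its period $T$ are analytic in $(\mu,\beta)$ near $(0,0)$.

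As in the master stability method [14], triangularizing $H$ reduces the variational equation to the diagonal blocks

$$\dot\xi=\upsilon,\qquad\dot\upsilon=-\xi+\lambda\mu\,[\beta S'(q)\xi+P'(p)\upsilon].\tag{S2.1}$$

Let $\mathcal M$ be the monodromy matrix and $\mathcal B=T^{-1}\log\mathcal M$. Since $\mathcal M=I$ at $\mu=0$, the matrix $\mathcal B/\mu$ is analytic in $(\mu,\beta,\lambda)$ for bounded $\lambda$.

At $\lambda=1$, time translation gives $\det\mathcal B=0$. At $\lambda=0$, the matrix $\mathcal M$ is a rotation through $T$. Theorem 1 with $N=1$ then gives

$$\det\mathcal B\big|_{\lambda=0}=(1-2\pi/T)^2=\Phi_0^2+O(\mu^2\eta^3).\tag{S2.2}$$

**The limit $\mu=0$.** First-order averaging gives $T=2\pi(1+\mu\beta s_0)+O(\mu^2)$. We have

$$\langle a\cos^2t\rangle=\alpha,\quad\langle a\sin^2t\rangle=0,\quad\langle S'(\sin t)\cos^2t\rangle=s_0,\quad\langle S'(\sin t)\sin^2t\rangle=s_1 .$$

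Average (S2.1) in a rotating frame, and include the extra rotation $T-2\pi$. In the coordinates $(\upsilon,\xi)$ this yields

$$\frac{\mathcal B}{\mu}\Big|_{\mu=0}=\begin{pmatrix}\alpha\lambda&\beta s_0(\lambda-1)\\ \beta(s_0-\lambda s_1)&0\end{pmatrix}.\tag{S2.3}$$

**The case $\beta=0$.** Regard $\nu=\lambda\mu$ as an independent variable, and write $D(\mu,\nu)=\det\mathcal B$.

Changing $\nu$ to $-\nu$ turns (S2.1) into its adjoint, and so replaces $\mathcal B$ by $-\mathcal B^{\mathsf T}$. Reversing $t$, $q$ and $\xi$ changes $(\mu,\nu)$ to $(-\mu,-\nu)$, and replaces $\mathcal B$ by a conjugate of $-\mathcal B$. Hence $D$ is a power series in $\mu^2$ and $\nu^2$. We know that $D(\mu,\mu)=0$, and (S2.2) gives $D(\mu,0)=\Gamma_0^2\mu^4+O(\mu^6)$.

To find $D(0,\nu)$, note that the equation at $\mu=0$ is $\upsilon''+\upsilon=\nu(a\upsilon)'$. The eigenvalues of $\mathcal B/\nu$ tend to the distinct values $\alpha$ and $0$. The smaller exponent is thus analytic in $\nu$. It is odd by the adjoint symmetry, so it equals $\Lambda=\Lambda_3\nu^3+O(\nu^5)$.

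Write its Floquet solution as $e^{\Lambda t}(\sin t+\nu x_1+\nu^2x_2+\cdots)$, with periodic $x_n$ orthogonal to $\sin t$. Then

$$x_1''+x_1=(a\sin t)',\qquad x_2''+x_2=(ax_1)',\qquad x_3''+x_3+2\Lambda_3\cos t=(ax_2)'.$$

The second equation requires $\langle ax_1\cos t\rangle=0$. With the first, this gives

$$x_1=-U'+\alpha^{-1}\langle aU'\cos t\rangle\cos t .$$

The primitive $V$ of $x_1$ with zero mean satisfies $V''+V=a\sin t$. Testing the third equation against $\cos t$ now gives

$$\Lambda_3=\langle ax_2\sin t\rangle=\langle V(x_2''+x_2)\rangle=\langle V(ax_1)'\rangle=-\langle ax_1^2\rangle=A/\alpha .$$

Therefore $D(0,\nu)=A\nu^4+O(\nu^6)$. The three known restrictions of $D$ determine its quartic part:

$$D=(\nu^2-\mu^2)\big[A\nu^2-\Gamma_0^2\mu^2+O(\mu^4+|\nu|^4)\big].\tag{S2.4}$$

**Conclusion.** The function $\det\mathcal B/[\mu^2(\lambda-1)]$ is analytic and vanishes at $\mu=\beta=0$. It is therefore the sum of its restrictions to the two axes, up to $O(\mu|\beta|)$. By (S2.3) and (S2.4), it equals

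$$\mu^2(\lambda+1)(A\lambda^2-\Gamma_0^2)+\beta^2s_0(\lambda s_1-s_0)+O(\mu|\beta|+\mu^4).$$

The larger eigenvalue of $\mathcal B$ is $\mu(\alpha\lambda+O(\eta))$ by (S2.3). Dividing the determinant by it gives (R3.1).

The same expansion shows that $\det\mathcal B=O(\mu^2\eta^2)$ on $|\lambda|\le2$, with a constant depending only on the kernels. Cauchy's estimate in $\lambda$ and (S2.2) give (R3.2). ∎

## S3. Proof of Theorem 6

**The lag equations.** Take $H=I-\kappa J$, where $J$ is symmetric and tridiagonal with off-diagonal entries $1,1,b$. From (R1.1),

$$F_j/\mu^2=-\Gamma_0+\kappa\sum_lJ_{jl}G(\theta_l-\theta_j)+O(\kappa^2).$$

Use the time $\tau=\kappa\mu^2t$ and the angles

$$x=\theta_2-\theta_1,\qquad y=\theta_3-\theta_2,\qquad\chi=x+\theta_4-\theta_3 .$$

Up to a uniform error $O(\kappa+\mu/\kappa)$, they satisfy

$$x'=G(y)-G(y_0),\qquad y'=G(x_0)-G(x)+b\,G(\chi-x),\qquad\chi'=\sigma .\tag{S3.1}$$

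Since $G(0)\ne0$, the diagonal of $J$ can be chosen to give any values of $x_0,y_0,\sigma$.

**A homoclinic loop.** Choose $y_0$ with $G'(y_0)>0$, and take $x_0>0$ small. For $b=0$, the $(x,y)$ system has the Hamiltonian

$$\int_{y_0}^y\big(G-G(y_0)\big)+\int_{x_0}^x\big(G-G(x_0)\big).$$

The first term has a nondegenerate minimum at $y_0$. The cosine coefficients of $G$ are nonnegative, so $G'(0)=0>G''(0)$. The second term therefore has a nondegenerate maximum at $x_0$ and a simple zero at $-2x_0+o(x_0)$, and it is negative between them. Consequently the saddle $(x_0,y_0)$ has a homoclinic orbit with $-3x_0\le x(\tau)<x_0$.

**Splitting of the loop.** Melnikov's theorem [15, section 4.5] states that a simple zero of

$$M(\chi)=\int_{\mathbb R}x'(\tau)\,G(\chi+\sigma\tau-x(\tau))\,d\tau$$

gives a transverse homoclinic point of the period map $\Pi$ for all small $b\ne0$.

Let $W'=G$. The function $W(\chi+\sigma\tau-x(\tau))-W(\chi+\sigma\tau-x_0)$ tends to zero as $\tau\to\pm\infty$. Integrating its derivative gives

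$$M(\chi)=\sigma\int_{\mathbb R}\int_{x(\tau)}^{x_0}G'(\chi+\sigma\tau-u)\,du\,d\tau .$$

Divide by $\sigma\int_{\mathbb R}(x_0-x)\,d\tau$, which is finite and positive for $\sigma>0$. The result is an average of translates of $G'$. It converges to $G'$ in $C^1$ as first $\sigma\to0$ and then $x_0\to0$. Since $G'$ has a simple zero at $0$, we can fix $x_0$ and $\sigma>0$ so that $M$ has a simple zero. We then fix a small $b\ne0$.

**Return to the neural mass equations.** The Smale–Birkhoff construction [15, section 5.3] provides an integer $n$, a rectangle $Q$, and two disjoint compact vertical strips $Q_0,Q_1\subset Q$ with the following property. The image under $\Pi^n$ of each strip lies strictly between the top and bottom of $Q$, and its two ends lie strictly beyond opposite sides of $Q$.

Fix $\kappa>0$ as small as we wish, and then take $\mu$ small. The set $\chi=0$ is a global section of the exact flow on the torus, with coordinates $(x,y,\theta_1)$. The first two components of its $n$-th return map differ from $\Pi^n$ by $O(\kappa+\mu/\kappa)$, uniformly in $\theta_1$. The strict crossing property therefore persists.

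We finish with the usual argument for topological horseshoes [16]. Call a path in $Q\times S^1$ *crossing* if its projection joins the left and right sides of $Q$. For each $i\in\{0,1\}$, every crossing path has a subpath in $Q_i\times S^1$ whose image is again crossing. Nested subpaths then realize every infinite binary sequence as an itinerary.

The strips are a positive distance apart, so the $n$-th return map has entropy at least $\log2$. Its return time is at most $4\pi n/(\sigma\kappa\mu^2)$. The flow thus has entropy at least $c\mu^2$. ∎

## References

1. Cooray GK, Rosch RE, Friston KJ. Global dynamics of neural mass models. *PLoS Comput Biol* 19 (2023).
2. Cooray GK, Rosch RE, Friston KJ. Modelling cortical network dynamics. arXiv preprint, January 2023.
3. León I, Pazó D. Phase reduction beyond the first order: the case of the mean-field complex Ginzburg–Landau equation. *Phys Rev E* 100, 012211 (2019).
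4. von der Gracht S, Nijholt E, Rink B. A parametrisation method for high-order phase reduction in coupled oscillator networks. arXiv:2306.03320.
5. Gebrezabher ZH. Phase reduction of limit cycle oscillators: a tutorial review with new perspectives on isochrons and an outlook to higher-order reductions. arXiv:2512.24775.
6. Ashwin P, Bick C, Burylko O. Identical phase oscillator networks: bifurcations, symmetry and reversibility for generalized coupling. arXiv:1603.07937.
7. Pikovsky A, Rosenau P. Phase compactons. *Physica D* 218, 56–69 (2006).
8. Topaj D, Pikovsky A. Reversibility vs. synchronization in oscillator lattices. *Physica D* 170, 118–130 (2002).
9. Chaos in coupled phase oscillators in the presence of reversibility. arXiv:2612.40883.
10. Karatetskaia E, Kazakov A, Safonov K, Turaev D. Robust chaos in a totally symmetric network of four phase oscillators. arXiv:2408.06435.
11. Groszkowski J. The interdependence of frequency variation and harmonic content, and the problem of constant-frequency oscillators. *Proc IRE* 21, 958–981 (1933).
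12. Sanders JA, Verhulst F, Murdock J. *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed. Springer (2007).
13. Hale JK. Integral manifolds of perturbed differential systems. *Ann Math* 73, 496–531 (1961).
14. Pecora LM, Carroll TL. Master stability functions for synchronized coupled systems. *Phys Rev Lett* 80, 2109–2112 (1998).
15. Guckenheimer J, Holmes P. *Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields*. Springer (1983).
16. Kennedy J, Yorke JA. Topological horseshoes. *Trans Amer Math Soc* 353, 2513–2530 (2001).
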